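# Exact Any-Order Shapley Interactions for Graph Neural Networks with Deep Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Interactions (SIs) explain the prediction of a Graph Neural Network (GNN) through the contributions of nodes and groups of nodes. On a graph with $n$ nodes, they generally cost $2^n$ model calls. GraphSHAP-IQ reduces this to $|\mathcal I|$, the number of node sets that fit into a receptive field, provided that the readout is linear. A deep readout destroys the sparsity behind this reduction. We prove that, for bounded receptive fields, the number of calls nevertheless remains linear in $n$. For every readout architecture built from the usual analytic components, such as tanh, GELU, softmax or attention pooling, one fixed set of $O(n)$ maskings determines all $2^n$ interactions exactly, for all weights. For analytic readouts on sum or mean pooling, we determine the optimal budget. It is $(w+o(1))|\mathcal I|$, where $w$ is the number of embedding directions that the readout can use. Finally, we prove a dichotomy for all tame activation functions: either every perceptron readout admits a linear budget, or some fixed readout requires all $2^n$ calls for a single Shapley Value. ReLU is of the second kind. Our results concern model calls and do not bound the time spent between them.

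## 1 Introduction

GNNs predict properties of molecules, infrastructure networks and other graph-structured objects. Message passing computes an embedding for each node, and a *readout* turns the pooled embeddings into a prediction. To explain such a prediction, the Shapley Value (SV) distributes it among the nodes (Shapley, 1953). SIs also assign contributions to groups of nodes (Grabisch & Roubens, 1999; Bordt & von Luxburg, 2023). Their finest form, the Möbius Interactions (MIs), determines the SIs of every order. Without assumptions on the model, all these quantities require exponentially many evaluations of masked graphs.

Muschalik et al. (2025) removed this obstacle for GNNs with linear readouts. There, an MI vanishes unless its nodes share a receptive field. Their method GraphSHAP-IQ therefore needs only $|\mathcal I|\le n2^r$ model calls, where $r$ bounds the size of the receptive fields. They also observed that a two-layer readout creates interactions beyond the receptive fields, and they name linearity as a limitation of their method.

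The difficulty already appears with a single neuron. Let the pooled embedding of the unmasked nodes $T$ be $H(T)=\sum_{i\in T}2^{-i}$, and apply the logistic function. Split the nodes into two halves. For subsets $A$ and $B$ of the two halves, the predictions form the matrix

$$\frac{\exp H(A)}{\exp H(A)+\exp(-H(B))}.$$

This is a row-scaled Cauchy matrix of rank $2^{\lfloor n/2\rfloor}$. Each non-zero MI contributes a term of rank one, so exponentially many MIs are non-zero. The game is neither sparse, nor of bounded order, nor of low rank.

In this work, we show that none of these properties is needed. A readout sees the graph through a space of fixed dimension. Masking distant regions traces out parallelepipeds in that space, and two smooth readouts that agree on the vertices of a large parallelepiped must agree on an entire affine subspace. This replaces sparsity as the source of exactness.

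**Contribution.** For a fixed readout architecture and bounded receptive fields, we prove the following.

1. If the readout is tame and analytic, a fixed set of $O(n)$ maskings determines the SIs of every order exactly. The same set works for all weights and all message-passing functions (Theorem 3.6).
2. For such readouts on sum or mean pooling, $(w+o(1))|\mathcal I|$ calls are necessary and sufficient for the MIs, where $w$ is the rank of the readout (Theorem 3.8). Linear readouts have $w=1$.
3. With bounded weights and pooled embeddings, $O(\log(n/\varepsilon))$ bits per call give accuracy $\varepsilon$, and the number of calls does not depend on $\varepsilon$ (Theorem 3.7).
4. Every tame activation function either admits a linear budget for all perceptron readouts or forces $2^n$ calls for one of them (Theorem 4.1).

**Related Work.** The closest result is Theorem 3.7 of Muschalik et al. (2025). Other exact black-box methods assume a known additive decomposition (Hu & Wang, 2023), few non-zero MIs (Kang et al., 2024), or a bounded interaction order $t$. In the last case, SVs cost $\Theta(n^{\lceil t/2\rceil})$ calls (Uribarri & Matakos, 2026). TN-SHAP-G (Heidari & Rabusseau, 2026) accepts any predictor and is exact for a tensor-network surrogate, which can be both compact and faithful only if the game has low rank across graph separators. The example above escapes all these assumptions.

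An analytic model with $p$ parameters is identified by $2p+1$ *generic real* inputs (Sontag, 2002). Amir et al. (2023) and Sarangi et al. (2026) develop this principle for neural networks. Masking offers no generic inputs, because an explainer can only visit the vertices of the Boolean cube.

Our geometric lemma belongs to Littlewood–Offord theory. Fox et al. (2023) study subset sums in o-minimal sets without line segments. Grebennikov & Kwan (2025) study algebraic varieties and sets in convex position when the vectors contain many disjoint bases. From this literature we borrow the use of disjoint bases, of intersections of translates, and of a subspace that contains most of the vectors (see also Jin et al., 2025). We need a statement for o-minimal sets that may contain segments, and we prove it directly. Our adaptive algorithm also uses the random coin-weighing argument of Erdős & Rényi (1963).

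## 2 Background

Section 2.1 recalls SIs, Section 2.2 the structure of GNNs, and Section 2.3 the notion of tameness. Appendix A lists the notation.

### 2.1 From Shapley Values to Möbius Interactions

A game on $N=\{1,\dots,n\}$ is a function $\nu$ on the power set $\mathcal P(N)$, with real or vector values. Its MIs satisfy

$$m(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}\nu(T),\qquad \nu(T)=\sum_{S\subseteq T}m(S).$$

The SV of node $i$ is $\sum_{S\ni i}m(S)/|S|$. The Shapley Interaction Index (SII), its efficient version $k$-SII, and the Shapley–Taylor and faithful indices are also fixed linear combinations of MIs. Determining all MIs is thus equivalent to determining the game, and it yields exact SIs of every order.

### 2.2 Graph Neural Networks

Let $g$ be an undirected graph on $N$, and consider a GNN with $\ell\ge1$ message-passing layers. The receptive field $\mathcal N_i$ is the ball of radius $\ell$ around node $i$. We assume $|\mathcal N_i|\le r$, so a ball of radius $j\ell$ has at most $r^j$ nodes. We put

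$$\mathcal I:=\bigcup_{i\in N}\mathcal P(\mathcal N_i),\qquad n<|\mathcal I|\le n2^r .$$

A *piece* is a non-empty member of $\mathcal I$. Two node sets are *far* if their distance exceeds $2\ell$, in which case no receptive field meets both.

For a coalition $T$, the features of the nodes outside $T$ are replaced by a baseline. The embedding of node $i$ then depends only on $T\cap\mathcal N_i$ (Muschalik et al., 2025, Theorem 3.3). Sum or mean pooling thus produces

$$H(T)=\sum_{i\in N}\nu_i(T\cap\mathcal N_i)\in\mathbb R^d. \tag{1}$$

### 2.3 Tame Functions

We fix an o-minimal expansion of the real field and call its definable sets and functions *tame* (van den Dries, 1998). A family is tame if it is definable jointly in its argument and finitely many real parameters. One such structure contains every function built in finitely many steps from arithmetic, comparisons, $\exp$, $\log$ and $\operatorname{erf}$ (Speissegger, 1999). This includes the standard non-periodic activations, whether smooth or not.

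## 3 Any-Order Shapley Interactions for Deep Readouts

Section 3.1 defines the games that we explain. Section 3.2 shows that linearly many calls determine them, and Section 3.3 finds the optimal budget. The proofs are in Appendix B. Constants may depend on the architecture and on $r$, but not otherwise on the graph, and never on the weights.

### 3.1 A Cooperative Game for Deep Readouts

**Definition 3.1 (Local Game and Deep Graph Game).** A vector-valued game is *local* if it has the form (1), or equivalently if its MIs vanish outside $\mathcal I$. A *readout architecture* is a family of functions $\sigma_\theta:\Omega\to\mathbb R$, $\theta\in\Theta$, on an open convex set $\Omega\subseteq\mathbb R^d$. Its *deep graph games* are the games $\nu=\sigma_\theta\circ H$, where $\theta\in\Theta$ and $H$ is local with values in $\Omega$.

The explainer knows $g$, $\ell$ and the architecture, but neither $\theta$ nor $H$. A *model call* returns the single number $\nu(T)$.

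The definition is not wider than necessary. If the node features are pairwise distinct and differ from the baseline, every local game is the pooled embedding of an $\ell$-layer GNN. Indeed, message passing can collect the set $T\cap\mathcal N_i$ at node $i$, and the last layer can output

$$\sum_{S\subseteq T\cap\mathcal N_i}\frac{m(S)}{|\{j:S\subseteq\mathcal N_j\}|}.$$

A function has the *identity property* if, whenever it vanishes on a non-degenerate segment, it vanishes at every point of its domain on the line through that segment.

**Assumption 3.2 (Readout Architecture).** The architecture is tame, and every difference

$$F(y,y')=\sigma_\theta(y)-\sigma_{\theta'}(y') \tag{2}$$

has the identity property on $\Omega\times\Omega$.

**Scope of the Assumption:** The identity property holds whenever each $\sigma_\theta$ is real analytic. This covers perceptrons of any depth and width with tanh, sigmoid, softplus, GELU, SiLU or Mish. Layer normalization with a positive stabilizer and softmax outputs are allowed. Attention pooling with node scores $s_i$ is also covered: pool the vectors $\exp(s_i)(\nu_i,1)$ by summation, and let the readout divide by the last coordinate on $\Omega=\mathbb R^{d-1}\times(0,\infty)$. The message-passing layers are unrestricted and may use ReLU.

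### 3.2 Determining All Interactions from Linearly Many Calls

The *cube* with base $y$ and edges $u_1,\dots,u_s$ is the set of points $y+\sum_{a\in A}u_a$ with $A\subseteq[s]$. The edges may be dependent, repeated or zero.

**Lemma 3.3 (Vanishing on Cubes).** Let $\mathcal F$ be a tame family of functions with the identity property on an open convex set $\Omega'\subseteq\mathbb R^D$. There is an integer $t=t(\mathcal F)$ such that, for every finite list of vectors in $\mathbb R^D$, some subspace $U$ has the following properties.

- $U$ is spanned by members of the list, and fewer than $t$ members lie outside $U$.
- If $F\in\mathcal F$ vanishes on a cube in $\Omega'$ with base $y$ and this list of edges, then $F$ vanishes on $(y+U)\cap\Omega'$.

To use the lemma, we need coalitions that every local game maps to a cube. Let $s=tD$, and split $[s]$ into blocks $B_1,\dots,B_t$ of size $D$.

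**Definition 3.4 (Probe).** Draw a uniform coalition $Y$ and, independently, a uniform label in $\{0,\dots,s\}$ for each node. For $a\in[s]$, the region $R_a$ consists of the nodes with label $a$ that see only the labels $0$ and $a$ within distance $2\ell$. The *probe* consists of the $2^s$ coalitions $Y\triangle\bigcup_{a\in A}R_a$ with $A\subseteq[s]$.

The regions are pairwise far, so their effects on a local game add up. The size of a probe does not depend on $n$.

**Proposition 3.5 (Detecting Non-Zero Games).** Let $\mathcal F$ be as in Lemma 3.3. There are constants $\gamma,C>0$, depending only on $\mathcal F$ and $r$, with the following properties. Here $F$ ranges over $\mathcal F$, and $G$ over local games with values in $\Omega'$.

**(a)** If $F\circ G\not\equiv0$, then $F\circ G$ is non-zero on at least a fraction $\gamma$ of all coalitions.

**(b)** Let $\mathcal L_1,\dots,\mathcal L_L$ be linear spaces of $\mathbb R^D$-valued local games, each of dimension at most $p$. Draw at least $C(p+1+\log(L/\delta))$ independent probes. With probability at least $1-\delta$, every game $F\circ G$ with $G\in\bigcup_j\mathcal L_j$ that vanishes on these probes is identically zero.

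Applying part (b) to the differences (2) gives our first main result.

**Theorem 3.6 (Complexity).** Under Assumption 3.2, every graph with receptive fields of size at most $r$ has a family $\mathcal Q$ of $O(n)$ coalitions such that any two deep graph games that agree on $\mathcal Q$ are equal. Hence $O(n)$ non-adaptive model calls determine all MIs and all SIs exactly. A union of $O(n)$ random probes has this property with probability at least $1-\exp(-n)$.

The explainer evaluates the GNN on $\mathcal Q$ and chooses any deep graph game that fits the answers. The fitted weights may differ from the true ones, but the interactions cannot. There is no exceptional set of weights.

Under compactness assumptions, the same calls tolerate rounding. These assumptions are natural for mean pooling of bounded embeddings.

**Theorem 3.7 (Finite Precision).** In addition to Assumption 3.2, let $\Theta$ and $\mathcal B\subset\Omega$ be compact boxes, and let $(\theta,y)\mapsto\sigma_\theta(y)$ be analytic near $\Theta\times\mathcal B$. There are constants $C,\beta>0$, which may depend on $\mathcal B$, such that the family $\mathcal Q$ constructed for Theorem 3.6 satisfies

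$$\max_{T\subseteq N}|\nu(T)-\nu'(T)|\le Cn^{2d}\max_{T\in\mathcal Q}|\nu(T)-\nu'(T)|^{\beta}$$

for all deep graph games $\nu,\nu'$ whose pooled embeddings lie in $\mathcal B$.

Answers with $O(\log(n/\varepsilon))$ bits therefore determine every game value within $\varepsilon$. They determine the SII of a set $S$ within $2^{|S|}\varepsilon$, since it is an average of signed sums of $2^{|S|}$ game values.

### 3.3 An Algorithm with the Optimal Budget

The constant in Theorem 3.6 is very large. Adaptivity and randomization remove it from the leading term. Define the *rank* of a differentiable architecture as

$$w:=\max_{\theta\in\Theta}\ \dim\operatorname{span}\{\nabla\sigma_\theta(y):y\in\Omega\}.$$

A linear readout has rank one. A perceptron whose first hidden layer has width $d_1$ has rank at most $\min(d,d_1)$, whatever its depth. Equality holds for one hidden layer with a non-affine analytic activation.

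**Theorem 3.8 (Optimal Budget).** Consider a tame architecture of rank $w$ in which every $\sigma_\theta$ is analytic on $\Omega=\mathbb R^d$.

**(a)** For every $\varepsilon>0$ there are $n_0,c>0$ such that, for $n\ge n_0$, a randomized algorithm makes at most $(w+\varepsilon)|\mathcal I|$ model calls and, on every deep graph game, returns all MIs exactly with probability at least $1-\exp(-cn)$.

**(b)** Every measurable algorithm that returns all MIs with positive probability on every deep graph game makes at least $w|\mathcal I|-O(1)$ calls in the worst case. If $w\ge1$, the SVs alone require at least $n$ calls.

Asymptotically, a deep readout thus multiplies the budget of GraphSHAP-IQ by exactly its rank.

The algorithm learns the readout on a small sample of pieces and then uses it to measure the others. Appendix B.6 specifies each step.

> **Algorithm 1.** Exact MIs for a deep readout
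>
> Divide the pieces into large groups of pairwise far pieces. Run Steps 1–3 in each group.
>
> 1. **Calibrate.** Fit a readout to a small sample of pieces, evaluated with random maskings of the distant nodes.
> 2. **Measure.** Spend at most $w$ calls on each piece, which leaves boundedly many candidates for its embedding.
> 3. **Disambiguate.** Choose among the candidates by unmasking many pieces at once.
> 4. **Complete.** Use probes to align the groups and correct the remaining errors. Return the MIs of a consistent game.

Only Step 2 contributes to the leading term.

## 4 Comparison of Smooth and Piecewise Readouts

For perceptrons, the identity property is exactly what separates linear from exponential budgets.

**Theorem 4.1 (Dichotomy).** For every tame activation $\alpha:\mathbb R\to\mathbb R$, exactly one of the following holds.

**(a)** Every multilayer perceptron architecture with activation $\alpha$ and an affine output layer satisfies Assumption 3.2. For bounded receptive fields, $O(n)$ calls then determine all SIs.

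**(b)** There is one such perceptron, with a single input and fixed weights, for which the exact SV of any given node requires all $2^n$ calls on every graph. Randomized algorithms with success probability $2/3$ require at least $2^n/3$ calls.

Tame analytic activations fall under (a). ReLU falls under (b), since it vanishes on a half-line. So do LeakyReLU and ELU, for which $\alpha(z+1)-2\alpha(z)+\alpha(z-1)$ vanishes for $z>1$ but not identically. Replacing ReLU by GELU in the readout can therefore change the worst-case budget from exponential to linear, although both readouts create interactions outside the receptive fields.

## 5 Limitations and Future Work

**Model calls** are the only resource that we bound. We give no efficient procedure for fitting a consistent game or for summing its MIs into SIs. Efficiency should not be expected in general, since SHAP scores are #P-hard already for logistic regression (Van den Broeck et al., 2022). **The constants**, including $n_0$, are non-explicit and far too large for direct use, and we report no experiments. **The factor $w$** is proved optimal for the full set of MIs. For SVs alone, we prove only that linear growth in $n$ is optimal. **Attention pooling** is covered by Theorem 3.6 but not by Theorem 3.8, and Theorem 3.7 applies only to the non-adaptive design. Explicit constants for specific activations would be a natural next step.

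## 6 Conclusion

We showed that the linear number of model calls achieved by GraphSHAP-IQ does not depend on a linear readout or on sparse interactions. It holds for every tame analytic readout, uniformly over all weights. For sum and mean pooling, the optimal budget is asymptotically the rank of the readout times $|\mathcal I|$. Among tame activations, the only obstruction is a network that vanishes on an interval without vanishing everywhere, and this obstruction restores the full cost of $2^n$.

## A Notation

| Notation | Description |
|---|---|
| $N$, $n$, $\ell$ | Node set, number of nodes, number of message-passing layers |
| $\mathcal N_i$, $r$ | Receptive field of node $i$, bound on its size |
| $\mathcal I$ | Node sets contained in a receptive field |
| piece | Non-empty member of $\mathcal I$ |
| far | At distance greater than $2\ell$ |
| $H$, $G$ | Local games |
| $\sigma_\theta$, $d$, $w$ | Readout, its input dimension, rank of the architecture |
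| $\nu=\sigma_\theta\circ H$ | Deep graph game |
| $[s]$, $\triangle$ | The set $\{1,\dots,s\}$, symmetric difference |

## B Proofs

### B.1 Preliminaries

Three properties of local games follow directly from (1) and Möbius inversion.

- **(L1)** A local game depends linearly on its values on $\mathcal I$, and these values can be prescribed freely.
- **(L2)** If $G$ is local and $R_1,\dots,R_s$ are pairwise far, then for all $Y\subseteq N$ and $A\subseteq[s]$,
$$G\Big(Y\triangle\bigcup_{a\in A}R_a\Big)=G(Y)+\sum_{a\in A}\big(G(Y\triangle R_a)-G(Y)\big).$$
- **(L3)** If $G$ is local, so are $T\mapsto G(T\triangle X)$ and $T\mapsto G(T\cap X)$ for fixed $X$.

We use the following published results. For (T1)–(T3), see van den Dries (1998, Chapters 1, 3–5 and 7).

- **(T1)** Tame subsets of $\mathbb R$ are finite unions of points and intervals. First-order definitions, including derivatives and tangent spaces, preserve tameness.
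- **(T2)** The members of a tame family of sets can be partitioned into boundedly many *cells*. These are connected $C^1$ submanifolds that again form tame families. The dimension of a set is the largest dimension of its cells, with $\dim\emptyset=-1$, and the dimension of a finite union is the largest dimension of its parts. In particular, discrete members have bounded size, and a full-dimensional tame subset of an affine space has interior in that space.
- **(T3)** Tame families of sets have finite VC dimension.
- **(V1)** For a family of events of VC dimension at most $v$, a sample of size at least $C_\eta(v+1+\log(1/\delta))$ estimates all probabilities within $\eta$, with probability at least $1-\delta$. The constant depends only on $\eta$ (Vapnik & Chervonenkis, 1971).
- **(V2)** Suppose that a family has $p$ real parameters, and that membership of each point is decided by boundedly many polynomial inequalities of bounded degree in these parameters. Then its VC dimension is $O(p)$ (Goldberg & Jerrum, 1995).

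### B.2 Proof of Lemma 3.3

We first show that a cube with many bases does not fit into a thin set.

**Lemma B.1.** For every tame family $\mathcal Z$ of subsets of $\mathbb R^D$ and every $e\ge-1$, there is an integer $t_0\ge1$ with the following property. No $Z\in\mathcal Z$ with $\dim Z\le e$ contains a cube whose edge list consists of $t_0$ bases of a subspace $U$ with $\dim U>e$.

*Proof.* We use induction on $e$, for all families at once. For $e=-1$, the set $Z$ is empty. Let $e\ge0$.

Partition each $Z$ into cells, and let $\tau(z)$ be the tangent space at $z$ of the cell containing $z$. For a linear subspace $W$, put $Z_W=\{z\in Z:\tau(z)=W\}$. Apply (T2) to the intersections of $Z_W$ with the cells of $Z$. This writes $Z_W$ as a union of at most $c$ connected $C^1$ manifolds, each inside one cell of $Z$, where $c\ge1$ does not depend on $Z$ or $W$. All tangent spaces of such a manifold lie in $W$, so the manifold lies in a coset of $W$. Hence

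$$Z_W\text{ meets at most }c\text{ cosets of }W. \tag{3}$$

Suppose that $\dim Z\le e$ and that $Z$ contains a cube with at least $c$ bases of $U$. Let $P$ be the set of subset sums of the first $c$ bases, and put

$$Z'=\bigcap_{p\in P}(Z-p)\subseteq Z.$$

We claim that $\dim Z'<e$. Otherwise, split $Z'$ according to which cell of $Z$ contains $z+p$, for each $p\in P$. One part contains an $e$-dimensional cell $Y$. Fix $z\in Y$, and let $W$ be the tangent space of $Y$ at $z$. Each $Y+p$ lies in a single cell of $Z$, whose dimension is at most $e$. Therefore $\tau(z+p)=W$ for all $p\in P$, that is, $z+P\subseteq Z_W$.

Since $\dim W<\dim U$, some linear functional vanishes on $W$ but not on $U$. It is non-zero on some vector of each of the $c$ bases. The subset sums of $c$ non-zero real numbers take at least $c+1$ values. Thus $z+P$ meets at least $c+1$ cosets of $W$, contradicting (3). This proves the claim.

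The set $Z'$ belongs to the tame family of intersections of $2^{cD}$ translates of members of $\mathcal Z$. It contains the cube formed by the remaining bases. The induction hypothesis for this family bounds the number of those bases. ∎

*Proof of Lemma 3.3.* The sets $\{z\in(y+U)\cap\Omega':F(z)=0\}$ form a tame family with parameters $F$, $y$ and $U$. Choose $t_0$ from Lemma B.1 for this family and all $e<D$, and put $t=D(D+1)t_0$.

Given a list, remove from it a basis of its span, then a basis of the span of the rest, and so on for $(D+1)t_0$ steps. The spans are nested, so $t_0$ consecutive ones equal the same subspace $U$. The list thus contains $t_0$ disjoint bases of $U$. Every vector outside $U$ was removed before these steps, so there are fewer than $t$ such vectors.

Let $F$ vanish on a cube with base $y$ and these edges. By Lemma B.1, its zero set in $y+U$ has dimension $\dim U$, and hence has an interior point relative to $y+U$. Every other point of $(y+U)\cap\Omega'$ lies on a line through this point. By the identity property, $F$ vanishes there too. ∎

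### B.3 Proof of Proposition 3.5

By (L2), a local game $G$ maps a probe to the cube with base $y=G(Y)$ and edges $u_a=G(Y\triangle R_a)-G(Y)$. Put

$$\kappa_0=2^{D+r}|\mathcal I|,\qquad \kappa=2^DD!\,(3\kappa_0)^D.$$

We say that the probe *reaches* $z\in\mathbb R^D$ under $G$ if there are coefficients $|\lambda_a|\le\kappa$ such that

$$z-y=\sum_{a\in B_j}\lambda_au_a\qquad\text{for every }j\in[t]. \tag{4}$$

The bound $\kappa$ is needed only for Theorem 3.7. Fewer than $t$ edges lie outside the subspace $U$ of Lemma 3.3, so all edges of some block lie in $U$. Equation (4) then gives $z-y\in U$. Consequently, for $F\in\mathcal F$, $z\in\Omega'$ and any cube in $\Omega'$,

$$\text{if (4) holds with any real coefficients and }F\text{ vanishes on the cube, then }F(z)=0. \tag{5}$$

**Lemma B.2.** For every local $G$ and every coalition $T^*$, a random probe reaches $G(T^*)$ with probability at least $\gamma_0:=(2s+2)^{-sr^3}$.

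*Proof.* Put $G^*(X)=G(T^*\triangle X)-G(T^*)$. This game is local, and $G^*(\emptyset)=0$.

*Choosing anchors.* We select pieces, called anchors, in $t$ rounds. A piece is *available* if it is far from all anchors selected so far. In round $j$, repeatedly select an available piece $A$ that maximizes the distance of $G^*(A)$ from the span of the vectors selected in this round. End the round when no available piece has positive distance.

Round $j$ selects at most $D$ anchors. Index them in order as $A_a$ with $a\in B_j$. The vectors $x_a=G^*(A_a)$ form a basis of a subspace $V_j$. Let $K$ be the set of nodes within distance $2\ell$ of any anchor. Then $|K|\le sr^3$.

*Bounding coordinates.* A piece $S\subseteq N\setminus K$ is available throughout, so $G^*(S)\in V_j$ for every $j$. Fix a round, let $(f_a)$ be the Gram–Schmidt orthonormalization of its basis, and put $\delta_a=\langle x_a,f_a\rangle>0$. Maximality gives

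$$|\langle G^*(S),f_a\rangle|\le\delta_a,\qquad |\langle x_{a'},f_a\rangle|\le\delta_a\quad\text{for }a'>a.$$

The coordinates $c_a$ of $G^*(S)$ in the basis $(x_a)$ thus satisfy $|c_a|\le1+\sum_{a'>a}|c_{a'}|$, and so $|c_a|\le2^D$.

For any $X\subseteq N\setminus K$, Möbius inversion writes $G^*(X)$ as a signed sum of at most $2^r|\mathcal I|$ such vectors. Hence $G^*(X)$ lies in each $V_j$, with coordinates bounded by $\kappa_0$.

*A favourable outcome.* Condition on $Y\setminus K$ and on the labels outside $K$. Given one bit $\xi_a$ per anchor, consider the following outcome on $K$:

- $Y\cap K=T^*\cap K$;
- the nodes of $A_a$ have label $a$ if $\xi_a=1$;
- all other nodes of $K$ have label $0$.

The anchors are far from each other and from $N\setminus K$. So, for each anchor index $a$, we have $R_a=R_a'\cup A_a$ if $\xi_a=1$, and $R_a=R_a'$ otherwise, where $R'_a\subseteq N\setminus K$ does not depend on $\xi$. With $X=Y\triangle T^*\subseteq N\setminus K$, property (L2) yields

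$$u_a=\xi_ax_a+G^*(X\triangle R_a')-G^*(X),\qquad G(T^*)-y=-G^*(X).$$

In the basis of $V_j$, the edges belonging to the anchors of round $j$ therefore form a matrix $\operatorname{diag}(\xi)+E$. The matrix $E$ does not depend on $\xi$, and its entries are bounded by $2\kappa_0$.

The determinant is multilinear in the bits of this round, with top coefficient $1$. This coefficient is a signed sum of at most $2^D$ values of the determinant. Some choice of bits thus gives $|\det|\ge2^{-D}$. Cramer's rule then gives (4) for block $j$ with $|\lambda_a|\le\kappa$, where indices without an anchor get coefficient zero. If the round has no anchors, then $G^*(X)=0$ and (4) is trivial.

Different rounds use different bits, so one outcome serves all blocks. Its conditional probability is $(2s+2)^{-|K|}\ge\gamma_0$. ∎

*Proof of (a).* Suppose that $F(G(T^*))\ne0$. By (5) and Lemma B.2, a probe contains a coalition with non-zero value with probability at least $\gamma_0$. Each of its $2^s$ coalitions is uniformly distributed. A union bound gives the claim with $\gamma=2^{-s}\gamma_0$.

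*Proof of (b).* Fix $j$, and consider the events "the probe reaches $z$ under $G$", indexed by $(G,z)\in\mathcal L_j\times\mathbb R^D$. By the Tarski–Seidenberg theorem, reaching is a Boolean combination of polynomial inequalities in $(z-y,u_1,\dots,u_s,\kappa)$, with a formula that depends only on $t$ and $D$. For a fixed probe, $z-y$ and the edges are linear in $(G,z)$. By (V2), these events have VC dimension $O(p+D)$.

Apply (V1) with accuracy $\gamma_0/2$ and failure probability $\delta/L$, and take a union bound over $j$. By Lemma B.2, with probability at least $1-\delta$,

$$\text{for all }G\in\textstyle\bigcup_j\mathcal L_j\text{ and all }T^*\subseteq N,\text{ some drawn probe reaches }G(T^*). \tag{6}$$

The claim follows from (5). ∎

### B.4 Proof of Theorem 3.6

Let $\mathcal F$ be the family (2), so that $D=2d$. The difference of two deep graph games is $F\circ G$ for some $F\in\mathcal F$ and the local game $G=(H,H')$. By (L1), the space of all $\mathbb R^{2d}$-valued local games has dimension $2d|\mathcal I|=O(n)$. Apply Proposition 3.5(b) to this space with $\delta=\exp(-n)$. This requires $O(n)$ probes of constant size. Let $\mathcal Q$ be their union, for an outcome that satisfies (6). ∎

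### B.5 Proof of Theorem 3.7

We use the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4). If $f_1,f_2$ are analytic near a compact semialgebraic set $\mathcal K$, and every zero of $f_1$ in $\mathcal K$ is a zero of $f_2$, then $|f_2|\le C|f_1|^{\beta/2}$ on $\mathcal K$ for some $C,\beta>0$.

Let $\mathcal K$ consist of the tuples $(\theta,\theta',y,z,u,\tau,\mu)$ such that:

- $\theta,\theta'\in\Theta$, $\tau\in[0,1]$ and $\mu\in[-1,1]^s$;
- the point $z$ and the cube with base $y$ and edges $u_1,\dots,u_s$ lie in $\mathcal B\times\mathcal B$;
- $\tau(z-y)=\sum_{a\in B_j}\mu_au_a$ for every $j\in[t]$.

This set is compact, semialgebraic and independent of the graph. With $F$ as in (2), put

$$f_1=\sum_{A\subseteq[s]}F\Big(y+\sum_{a\in A}u_a\Big)^2,\qquad f_2=\tau F(z).$$

If $f_1=0$ and $\tau>0$, then $F(z)=0$ by (5). Hence the inequality applies.

Given $\nu,\nu'$ and $T^*$, use (6) to choose a probe that reaches $z=(H(T^*),H'(T^*))$. With $\tau=1/\kappa$ and $\mu=\lambda/\kappa$, we obtain

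$$|\nu(T^*)-\nu'(T^*)|\le C\kappa\Big(2^s\max_{T\in\mathcal Q}|\nu(T)-\nu'(T)|^2\Big)^{\beta/2}.$$

Since $\kappa=O(n^{2d})$, the theorem follows. ∎

### B.6 Proof of Theorem 3.8(a)

If $w=0$, one call suffices, so assume $w\ge1$.

**A minimal representation.** Include translations of the input among the parameters $\theta$. This changes neither the rank nor the class of games, and it lets us assume $H(\emptyset)=0$.

Fix the true game $\nu=\sigma\circ H$, where $\sigma=\sigma_\theta$. Among the local games with $H(\emptyset)=0$ that represent $\nu$ with this $\sigma$, choose one whose values span a space $V_0$ of least dimension. Then

$$\text{no }p\in V_0\setminus\{0\}\text{ satisfies }\sigma(H(T)+\lambda p)=\sigma(H(T))\text{ for all }T\text{ and all }\lambda\in\mathbb R. \tag{7}$$

Otherwise, a linear projection along $p$ would give a smaller representation. In particular, no non-zero vector of $V_0$ is orthogonal to all gradients of $\sigma$, so $\dim V_0\le w$.

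The next lemma is used only in the analysis. The algorithm does not know $V$ or $K$.

**Lemma B.3.** Let $\mathcal F$ be a tame family of analytic functions on $\mathbb R^d$. There are a subspace $V\subseteq V_0$ and a node set $K$, of size bounded in terms of $\mathcal F$ and $r$, such that:

1. $H(S)\in V$ for every piece $S$ disjoint from $K$;
2. if $F\in\mathcal F$ vanishes at $H(X)$ for all $X\subseteq K$, then $F$ vanishes on $H(T)+V$ for all $T\subseteq N$.

*Proof.* We maintain $V$ and $K_0$ such that the MIs of $H$ satisfy $m(S)\in V$ whenever $S\not\subseteq K_0$. Start with $V=V_0$ and $K_0=\emptyset$.

Greedily select pieces that are far from $K_0$ and from each other, so that their values under $H$ form $t(\mathcal F)$ bases of $V$, one basis after another. Suppose that this fails. Then the incomplete basis spans a proper subspace $V'\subset V$ that contains $H(S)$, and hence $m(S)$, for every piece $S$ far from $K_0$ and from the selected pieces.

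In that case, replace $V$ by $V'$. Replace $K_0$ by the set of nodes within distance $4\ell$ of $K_0$ or of a selected piece. Pieces have diameter at most $2\ell$, so the invariant is preserved. Discard the selected pieces and restart.

After at most $d$ restarts, the selection succeeds. Let $K$ be the union of $K_0$ and the selected pieces. Its size is bounded, and the invariant gives statement 1.

For statement 2, the invariant gives $H(T)+V=H(T\cap K_0)+V$. Consider the cube with base $H(T\cap K_0)$ whose edges are the values of the selected pieces. By (L2), all its points have the form $H(X)$ with $X\subseteq K$. The subspace $U$ of Lemma 3.3 contains one of the $t(\mathcal F)$ bases entirely, so $U=V$. ∎

**Two auxiliary families.** Let $\mathcal F_0$ consist of the functions $y\mapsto\sigma_\theta(y+v)-\sigma_\theta(y+v')$. For $h\ge1$, let $\mathcal F_h$ consist of the functions

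$$\Pi(y_1,\dots,y_e)=\prod_{i=1}^h\det\big[\partial_{p_a}\sigma_\theta(y_j+v_i)\big]_{j,a\le e},\qquad 1\le e\le d, \tag{8}$$

viewed as functions of one $y_j$, with everything else as parameters. Both families are tame and analytic. Let $t$ be the constant of Lemma 3.3 for the family (2).

**Order of constants.** Fix a small $\eta>0$. Below we specify further constants in the order

$$q_0,\quad b,\quad h,\quad q_1,\quad M,\quad n_0.$$

Each depends only on the architecture, $r$, $\eta$ and its predecessors. We take $q_1\ge q_0$, and we let $M$ be a multiple of $b$ with $\max(q_12^h,h^2,d^2)\le\eta M$. Let $V$ and $K$ come from Lemma B.3 for $\mathcal F_0\cup\mathcal F_h$.

**Groups.** At most $r^42^r$ pieces are not far from a given piece. By greedy colouring, all but $O(1)$ pieces can be divided into groups of $M$ pairwise far pieces. Call a group *clean* if all its pieces are far from $K$. All but $O(1)$ groups are clean.

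Steps 1–3 run independently in every group. Fix a group $S_1,\dots,S_M$, put $v_i=H(S_i)$, and let $N'$ be the set of nodes far from all $S_i$. If the group is clean, then $K\subseteq N'$ and all $v_i$ lie in $V$.

Draw independent uniform subsets $X_1,\dots,X_{q_1}$ of $N'$. Put $y_j=H(X_j)$ and $\rho_j(v)=\sigma(y_j+v)$. By (L2), for any $I\subseteq[M]$, one model call returns

$$\nu\Big(X_j\cup\bigcup_{i\in I}S_i\Big)=\rho_j\Big(\sum_{i\in I}v_i\Big). \tag{9}$$

**Step 1: Calibration.** Draw $h$ independent uniform indices from $[M]$, and let $P$ be the set of these indices. Query (9) for all $j\le q_1$ and all $I\subseteq P$.

A *fit* consists of weights $\hat\theta$, points $\hat y_1,\dots,\hat y_{q_1}$, a subspace $\hat V\subseteq\mathbb R^d$ of dimension at most $w$, vectors $\hat v_i\in\hat V$ for $i\in P$, and a set $J\subseteq[q_1]$ of size $\dim\hat V$. With $\hat\rho_j(v)=\sigma_{\hat\theta}(\hat y_j+v)$, we require:

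- **(F1)** The values $\hat\rho_j(\sum_{i\in I}\hat v_i)$ reproduce all answers.
- **(F2)** The map $(\hat\rho_j)_{j\le q_0}$ is injective on $\hat V$.
- **(F3)** The map $\hat\rho_J=(\hat\rho_j)_{j\in J}:\hat V\to\mathbb R^J$ has an invertible derivative at $\hat v_i$ for every $i\in P$.

Choose any fit. If the sampled indices are not distinct, or if no fit exists, output $\tilde v_i=0$ for all $i$ and leave the group.

**Lemma B.4.** In a clean group, with probability at least $1-3\eta$, the sampled indices are distinct and the true data $\theta,y_j,V,v_i$ form a fit for some $J$.

*Proof.* The indices are distinct with probability at least $1-h^2/M\ge1-\eta$. Condition (F1) holds by (9).

For (F2), take $v\ne v'$ in $V$ and put $F(y)=\sigma(y+v)-\sigma(y+v')$. Suppose that $F$ vanishes on every coset $H(T)+V$. Then

$$\sigma(H(T)+\lambda(v-v'))=\sigma(H(T))$$

for all integers $\lambda$. By (T1), this holds on an interval, and by analyticity for all real $\lambda$. That contradicts (7).

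By Lemma B.3, the game $X\mapsto F(H(X\cap N'))$ is therefore non-zero. By (L3) and Proposition 3.5(a), $F(y_j)\ne0$ has probability at least $\gamma(\mathcal F_0,r)$. By (T3) and (V1), for $q_0$ large enough, the first $q_0$ points separate all pairs $v\ne v'$ with probability at least $1-\eta$. This choice of $q_0$ depends only on $\mathcal F_0$, $r$ and $\eta$.

Condition (F3) is trivial if $V=0$. Otherwise, let $p_1,\dots,p_e$ be a basis of $V$. The vectors $(\partial_{p_a}\sigma(y))_{a\le e}$, with $y$ ranging over all cosets $H(T)+V$, span $\mathbb R^e$. If they did not, the derivative in some non-zero direction of $V$ would vanish on all these cosets, contradicting (7).

Hence there are cosets $C_1,\dots,C_e$ on whose product $\det[\partial_{p_a}\sigma(z_j)]$ is not identically zero. The same holds after translating all arguments by any $v_i\in V$. A product of non-zero analytic functions on an affine space is non-zero. So the function $\Pi$ in (8), formed from the sampled vectors, is non-zero at some $(z_1,\dots,z_e)\in C_1\times\dots\times C_e$.

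Replace $z_1,\dots,z_e$ by $y_1,\dots,y_e$, one at a time. By Lemma B.3 and Proposition 3.5(a), each replacement keeps $\Pi$ non-zero with conditional probability at least $\gamma(\mathcal F_h,r)$. The set $J=[e]$ thus satisfies (F3) with probability at least $\gamma(\mathcal F_h,r)^d$. Given the sampled indices, disjoint sets $J$ are independent trials. For $q_1$ large enough, one of them succeeds with probability at least $1-\eta$. ∎

**Comparing the fit with the truth.** Assume the event of Lemma B.4. Apply Lemma 3.3 to the family (2) and the list $(v_i,\hat v_i)_{i\in P}$. This gives a subspace $U\subseteq V\times\hat V$ that misses fewer than $t$ members of the list. The subspace depends only on the list, so (F1) implies

$$\rho_j(v)=\hat\rho_j(\hat v)\qquad\text{for all }(v,\hat v)\in U\text{ and all }j\le q_1. \tag{10}$$

Both the truth and the fit satisfy (F2). Comparing (10) at $(v,\hat v)$ and at $(0,0)$ shows that $v=0$ if and only if $\hat v=0$. Thus $U$ is the graph of an injective linear map $\pi$ from a subspace of $V$ to $\hat V$.

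Call $v$ *regular* if it lies in the domain of $\pi$ and $\hat\rho_J$ has an invertible derivative at $\pi v$. By (F3), fewer than $t$ sampled vectors are irregular. The set of regular vectors belongs to a tame family whose parameters are $\hat\theta$, $\hat V$, $U$ and at most $d$ of the points $\hat y_j$. This family depends only on the architecture.

Choose $h\ge2bt/\eta$ so large that, by (T3) and (V1), the sample estimates the frequency of every set in this family within $\eta/(2b)$, with probability at least $1-\eta$. Call a clean group *successful* if this event and the event of Lemma B.4 both occur. This has probability at least $1-4\eta$. In a successful group, at most $\eta M/b$ of the vectors $v_i$ are irregular.

**Step 2: Measurement.** For each $i\in[M]$, query (9) with $I=\{i\}$ and all $j\in J$. Let $\Lambda_i$ be the set of points of $\hat V$ at which $\hat\rho_J$ takes the observed values and has an invertible derivative.

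By the inverse function theorem, $\Lambda_i$ is discrete. By (T2), its size is at most a constant $c_0\ge2$ that depends only on the architecture. If $v_i$ is regular, then $\pi v_i\in\Lambda_i$ by (10).

**Step 3: Disambiguation.** Split the group into batches of size $b$. A *selection* for a batch chooses one element from each of its lists $\Lambda_i$.

By Erdős (1945), a uniformly random subset sum of $k$ non-zero real numbers equals zero with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Projection onto a generic line extends this to vectors. Two selections that differ in more than $\eta b$ places therefore have equal sums on a random subset with probability at most $(\eta b)^{-1/2}$. There are at most $c_0^{2b}$ pairs of selections. By a union bound, some

$$q_2=\Big\lfloor\frac{4b\log c_0}{\log(\eta b)}\Big\rfloor+1$$

subsets of the batch distinguish all such pairs by their sums. Choose $b$ so large that $\eta b>1$ and $q_0q_2\le\eta b$.

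Query (9) for these subsets $I$ and all $j\le q_0$. Output a selection $(\tilde v_i)$ for which the values $\hat\rho_j(\sum_{i\in I}\tilde v_i)$ reproduce the answers, or zeros if none exists.

If all vectors of the batch are regular, then $(\pi v_i)$ is such a selection by (10). By (F2), the output has the same sums on all $q_2$ subsets. It thus differs from $(\pi v_i)$ in at most $\eta b$ places.

In a successful group, the batches that contain an irregular vector cover at most $\eta M$ indices. Extend $\pi^{-1}$ to a $d\times d$ matrix $\Gamma$. Then

$$H(S_i)=\Gamma\tilde v_i\qquad\text{for all but at most }2\eta M\text{ indices }i. \tag{11}$$

In every group, successful or not, Steps 1–3 use at most

$$q_12^h+wM+\frac Mb\,q_0q_2\le(w+2\eta)M$$

model calls.

**Step 4: Completion.** There are $\Omega(n)$ clean groups, and they succeed independently. By Hoeffding's inequality, with probability at least $1-\exp(-cn)$, at most a fraction $5\eta$ of them fail. Assume this event.

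Let $E$ be any set of at most $8\eta|\mathcal I|$ pieces that includes all ungrouped pieces. Let $\mathcal L_E$ consist of the local games $H'$ with $H'(\emptyset)=0$ for which each group has a matrix $\Gamma$ satisfying $H'(S_i)=\Gamma\tilde v_i$ whenever $S_i\notin E$. The algorithm knows these linear spaces. By (L1),

$$\dim\mathcal L_E\le d^2|\mathcal I|/M+8d\eta|\mathcal I|\le9d\eta|\mathcal I|.$$

The ungrouped pieces, the pieces in unclean or failed groups, and the exceptions in (11) number at most $7\eta|\mathcal I|+O(1)$. For $n\ge n_0$, the true $H$ therefore lies in some $\mathcal L_E$.

There are at most $\exp(O(\eta\log(1/\eta)|\mathcal I|))$ choices of $E$. Apply Proposition 3.5(b), with $\delta=1/2$, to the family (2) and all spaces $\mathcal L_E\times\mathcal L_{E'}$. It shows that some family of at most

$$C'\big(\eta\log(1/\eta)\,|\mathcal I|+1\big)$$

coalitions distinguishes all distinct games $\sigma_{\theta'}\circ H'$ with $H'\in\bigcup_E\mathcal L_E$. The constant $C'$ depends only on the architecture and $r$, and not on $\eta$.

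Query such a family, and choose any game of this form that fits the answers. It equals $\nu$, so its MIs are exact. The total number of calls is at most

$$\big(w+2\eta+C'\eta\log(1/\eta)\big)|\mathcal I|+C'.$$

For $\eta$ small and $n_0$ large, this is at most $(w+\varepsilon)|\mathcal I|$. ∎

### B.7 Proof of Theorem 3.8(b)

**Lemma B.5.** Suppose that a game depends analytically on a parameter in a non-empty connected open subset of $\mathbb R^p$, and that distinct parameters require distinct outputs. Then a measurable algorithm that always makes fewer than $p$ calls has success probability zero for almost every parameter.

*Proof.* Fix the random seed and a family $Q$ of fewer than $p$ coalitions. Let $A_Q$ be the set of parameters on which the algorithm queries exactly $Q$ and succeeds. Two such parameters with the same values on $Q$ produce the same run, and hence coincide. So $A_Q$ meets each fibre of the analytic map to $\mathbb R^Q$ at most once.

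Outside a null set, this map has locally constant rank less than $p$. In suitable local coordinates it is a projection with fibres of positive dimension. By Fubini's theorem, $A_Q$ is null. Summing over the finitely many $Q$ and integrating over the seed proves the lemma. ∎

The bound for MIs is trivial if $w=0$ or $n$ is bounded. Otherwise, choose $\sigma=\sigma_\theta$ and points $y_1,\dots,y_w$ at which the gradients of $\sigma$ are linearly independent. Let $V$ be the span of these gradients. The map $v\mapsto(\sigma(y_j+v))_{j\le w}$ on $V$ has an invertible derivative at $0$, so it is injective on a ball $B\subset V$.

Choose pairwise far nodes $a_1,\dots,a_w$. Let $\mathcal I'$ be the set of pieces far from all of them, so that $|\mathcal I'|\ge|\mathcal I|-1-wr^32^r$. Using (L1), prescribe

$$H(\{a_j\})=y_j,\qquad H(S)=v_S\in B\quad\text{for }S\in\mathcal I',$$

and $H=0$ on the rest of $\mathcal I$. By (L2), $\nu(S\cup\{a_j\})=\sigma(y_j+v_S)$. Distinct parameters $(v_S)\in B^{\mathcal I'}$ thus give distinct games and distinct MIs. By Lemma B.5, at least $w|\mathcal I'|$ calls are necessary.

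For the SVs, choose $y$ and $p$ with $\partial_p\sigma(y)\ne0$, and put $H(T)=y+\sum_{i\in T}c_ip$. At $c=0$, the derivative of the vector of SVs with respect to $c\in\mathbb R^n$ is $\partial_p\sigma(y)$ times the identity. The SVs therefore determine $c$ on a small ball, and Lemma B.5 gives the bound $n$. ∎

### B.8 Proof of Theorem 4.1

Every perceptron architecture with a tame activation is tame. If all differences (2) have the identity property, Theorem 3.6 gives (a). This excludes (b), as large graphs without edges show.

Otherwise, restrict a difference without the identity property to a line on which the property fails. Running the two networks in parallel expresses this restriction as a perceptron $F:\mathbb R\to\mathbb R$ with activation $\alpha$. It vanishes on an interval but not everywhere.

Take a maximal non-degenerate interval of zeros of $F$. After reflecting the input if necessary, it has a finite right endpoint $z$. Choose $\delta>0$ such that $F$ vanishes on $[z-n\delta,z)$. By maximality, there is a point $z'\in[z,z+\delta)$ with $F(z')\neq0$.

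For each coalition $T^*$, the game

$$H_{T^*}(T)=z'-\delta\,|T\triangle T^*|$$

is a sum of functions of single nodes, so it is local on every graph. The deep graph game $F\circ H_{T^*}$ is non-zero at $T^*$ and zero elsewhere. Each node has exactly one non-zero marginal contribution in this game, and hence a non-zero SV. The constant embedding $z-\delta$ gives the zero game.

A deterministic algorithm that omits $T^*$ on the zero game returns the same answer on $F\circ H_{T^*}$. It must therefore query all $2^n$ coalitions.

A randomized algorithm with at most $q$ calls, run on the zero game, queries some $T^*$ with probability at most $q/2^n$. On $F\circ H_{T^*}$, it then returns the wrong value $0$ with probability at least $2/3-q/2^n$. This is at most $1/3$ only if $q\ge2^n/3$. ∎
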